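# Limits on Accelerating Stochastic Gradient Descent without Extra Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic variance reduced gradient (SVRG) converges linearly while keeping only two vectors besides the iterate. We ask what remains possible without these vectors, when only the sample order and the learning rates of plain stochastic gradient descent can be chosen. Consider an average of $n\ge2$ smooth convex functions in dimension $d\ge2$, with strong convexity $\gamma$, condition number $\kappa$ above an absolute constant, and component gradients of norm at most $\sigma$ at the optimum. We construct a planar problem on which the $T$-th iterate has squared distance $\Omega(\kappa\sigma^2/(\gamma^2T^2))$ from the optimum for all $T\ge\kappa$. This holds for every order and all real learning rates, even if they are negative, arbitrarily large, or chosen with full knowledge of the problem. For nonnegative rates of any size, a second construction raises the bound by the factor $\min(n,d,T/\kappa)$. When $d\ge n$, independent sampling and random reshuffling attain this bound from a warm start, up to an absolute constant.

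## 1 Introduction

We consider the finite sum problem

$$\min_{w\in\mathbb R^d}P(w),\qquad P(w):=\frac1n\sum_{i=1}^n\psi_i(w).\tag{1}$$

Each $\psi_i$ is convex and $L$-smooth (its gradient is $L$-Lipschitz), and $P$ is $\gamma$-strongly convex with minimizer $w_*$. Write $\kappa=L/\gamma$. Stochastic gradient descent (SGD) keeps a single vector and updates it by

$$w^{(t)}=w^{(t-1)}-\eta_t\nabla\psi_{i_t}(w^{(t-1)}).\tag{2}$$

We call the sequence $(i_t,\eta_t)_{t\ge1}$ a *schedule*. The usual schedule, with independent indices and $\eta_t$ of order $1/t$, has error $O(1/T)$ after $T$ steps.

Le Roux et al. [2012] and Shalev-Shwartz and Zhang [2013] obtained linear convergence by storing $n$ gradients or dual variables. The SVRG method of Johnson and Zhang [2013] reduced the storage to a snapshot $\tilde w$ and its gradient $\nabla P(\tilde w)$. They observed that SVRG is exactly rule (2) applied to recentered functions, obtained by subtracting $(\nabla\psi_i(\tilde w)-\nabla P(\tilde w))^\top w$ from $\psi_i(w)$. Recentering is thus the only use SVRG makes of storage. Could a sufficiently good schedule replace it?

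Schedules can achieve a good deal. Reshuffling the data in each pass improves the rate to roughly $1/T^2$ [Mishchenko et al., 2020], and balanced orders improve the dependence on $n$ [Lu et al., 2022]. In other settings, long steps accelerate gradient descent [Altschuler and Parrilo, 2023], and negative steps make gradient descent-ascent converge [Shugart and Altschuler, 2025].

Existing lower bounds do not answer the question. The oracle bounds of Woodworth and Srebro [2016] permit linear convergence. Arjevani [2017] hides the index from the method, and Nguyen et al. [2019] assume independent sampling. The bounds for reshuffling of Safran and Shamir [2020, 2021] and Rajput et al. [2020] assume a constant learning rate.

The closest work is that of Rajput et al. [2022] and Cha et al. [2023], who allow an arbitrary permutation in each pass, again with a constant rate. Cha et al. bound the objective gap from below by $\Omega(L\sigma^2/(\gamma^2T^2))$ for arbitrary permutations, where $\sigma$ is the noise level. For random permutations and $T\gtrsim\kappa n$, their bound is $n$ times larger.

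We call problem (1), together with a starting point, *admissible* if

$$\max_i\|\nabla\psi_i(w_*)\|\le\sigma,\qquad \|w^{(0)}-w_*\|^2\le\frac{\sigma^2}{L\gamma}.\tag{3}$$

The second condition is a warm start, at the limiting accuracy in the standard bound for SGD with rate $1/(2L)$. It only makes lower bounds stronger. For admissible problems with $n,d\ge2$, with $\kappa$ above an absolute constant, and for $T\ge\kappa$, we prove the following.

- On one fixed problem, every schedule with real learning rates has $\|w^{(T)}-w_*\|^2=\Omega(\kappa\sigma^2/(\gamma^2T^2))$. No schedule can therefore replace the stored vectors of SVRG.

- For nonnegative learning rates, the worst-case bound improves to
$$\Omega\left(\frac{\sigma^2}{\gamma^2}\min\left\{\frac1T,\ \frac{\kappa\min(n,d)}{T^2}\right\}\right).$$
For large $T$, the resulting objective gap exceeds the earlier bound for arbitrary permutations by the factor $\min(n,d)$.

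- When $d\ge n$, the second bound is tight in all parameters, and is attained by independent sampling and random reshuffling. For $T\ge\kappa n^2$, it is also tight when $d\ge\ln n$, and the first bound is tight when $d=2$.

The lower bounds hold for each individual schedule. They therefore cover randomized rules, importance sampling, line searches, and rules that know $w_*$. They concern the iterate itself, and do not cover a running average, which needs a second vector.

## 2 A Curve that Gradient Steps Cannot Cross

An explicit Euler step along a curved invariant surface drifts off that surface, a familiar effect in numerical integration [Hairer et al., 2006]. We turn this drift into a barrier. We build two convex functions whose gradients are both tangent to a concave curve through $w_*$. A tangent step ends above the curve, whatever its sign.

Let $\delta$ be of order $\kappa^{-1/2}$. Near $w_*$ and at height $h$ above our curve, a short step of length $\Delta$ descends by at most about $\delta^2h\Delta$, while the curve falls away by about $\delta\Delta^2$. The height can then decrease by only $O(\delta^3h^2)$. The construction below makes this true along the whole curve and for steps of every length.

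Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and numbered constants are fixed. The parameter $\delta>0$ is below a sufficiently small absolute constant. We write $u=(x,y)$ for a point of $\mathbb R^2$, and $a_+=\max(a,0)$.

**The curve.** For $x\ge0$, let

$$\Gamma(x)=\frac{(1+x)^{\delta^2}-1}{\delta},\qquad\text{so that}\qquad (1+x)\Gamma'(x)=\delta(1+\delta\Gamma(x)).\tag{4}$$

The graph has normal $\nu=(-\delta,1)$ at the origin. Let $R$ be the orthogonal reflection that fixes $\nu$ and reverses $(1,\delta)$. We extend the graph to $x<0$ by applying $R$ to it.

Put $\alpha=\arctan\delta$. A point with tangent angle $\beta\in(0,\alpha]$ is reflected to a point with tangent angle $2\alpha-\beta$. Hence $\Gamma$ is concave and continuously differentiable on $\mathbb R$. Moreover $0<\Gamma'\le3\delta$ everywhere, and $\Gamma'\ge\delta$ on $x\le0$. For $x\neq0$,

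$$\frac{c\delta}{(1+|x|)^2}\le-\Gamma''(x)\le\frac{C\delta}{1+|x|}.\tag{5}$$

For $x>0$ this follows from $-\Gamma''=\delta(1-\delta^2)(1+x)^{\delta^2-2}$. It transfers to $x<0$ because $R$ preserves arc length and curvature, which are within a factor of two of $|x|$ and $-\Gamma''$ respectively.

We also have $\Gamma'(24)\le\delta/5$. The reflection of $(24,\Gamma(24))$ has $|x|\le25$ and slope at least $2\alpha-\delta/5\ge\sqrt3\delta$. Therefore

$$\text{every slope in }[\delta/2,\sqrt3\delta]\text{ is attained by }\Gamma\text{ on }[-25,25].\tag{6}$$

**The functions.** Define $f$ by $f(0)=0$ and $f'(x)=\delta/\Gamma'(\min(x,0))$. Then $f'$ is nondecreasing with values in $[1/3,1]$, and it is $C$-Lipschitz by (5). With $Z$ uniform on $[-\sqrt3,\sqrt3]$, set

$$\psi(x,y)=f(x)+\delta y+Q(x,y),\qquad Q(x,y)=\tfrac12\,\mathbb E\,(x+\delta Zy)_+^2.$$

This deterministic function is convex and $C$-smooth. Its gradient $(g_1,g_2)$ is

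$$g_1=f'(x)+\mathbb E(x+\delta Zy)_+,\qquad g_2=\delta+\delta\,\mathbb E[Z(x+\delta Zy)_+].\tag{7}$$

Jensen's inequality gives $g_1\ge\frac13+x_+$. Since $\mathbb EZ=0$ and $\mathbb EZ^2=1$, the slope $m=g_2/g_1$ of the gradient satisfies

$$m=\begin{cases}\Gamma'(x)&\text{in the left sector }x\le-\sqrt3\delta|y|,\\[2pt] \delta(1+\delta y)/(1+x)&\text{in the right sector }x\ge\sqrt3\delta|y|.\end{cases}\tag{8}$$

The curve lies in these two sectors, so (4) and (8) show that $\nabla\psi$ is tangent to it at each of its points.

Our two functions are $\psi$ and $\psi\circ R$. Their gradients at the origin are $\pm(1,\delta)$, so the origin minimizes their average.

This average is $c\delta^2$-strongly convex. Indeed, away from the origin the Hessian of $Q$ is the quadratic form

$$(a,b)\mapsto\mathbb E\big[(a+\delta Zb)^2\,\mathbf 1\{x+\delta Zy>0\}\big].$$

Suppose $x+\delta y>0$. The event then contains $\{Z\ge1\}$ if $y\ge0$, and $\{Z\le1\}$ if $y\le0$. The functions $1$ and $Z$ are linearly independent on each of these two fixed intervals, so the form is at least $c(a^2+\delta^2b^2)$. The function $Q\circ R$ supplies the same curvature on the half-plane $x+\delta y<0$.

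**The height.** Let $V(u)=y-\Gamma(x)$. The function $\tau\mapsto V(u-\tau\nu)$ has slope in $[-2,-1]$, so it has a unique zero $h(u)$. We call $h(u)$ the *height* of $u$. It has the same sign as $V(u)$, and

$$|h|\le|V|\le2|h|,\qquad h(u+\tau\nu)=h(u)+\tau,\qquad h(Ru)=h(u).\tag{9}$$

Since $|\Gamma(x)|\le3\delta|x|$ and $\Gamma(x)\le\delta x$, every point of positive height satisfies

$$h(u)\le2\|u\|,\qquad \nu^\top u\le2h(u).\tag{10}$$

## 3 Analysis

We begin with the effect of a single step.

**Lemma 1.** *There are absolute constants $0<c_1\le1/10$ and $C_1\ge1$ with the following property. Let $h=h(u)>0$ and $u^+=u-\eta\nabla\psi(u)$, where $\eta\in\mathbb R$ is arbitrary. Then $h(u^+)\ge h/4$. If moreover $h\le h_0:=c_1/\delta$, then*

$$h(u^+)\ge h-C_1\delta^2h\min(|\eta|,\delta h).\tag{11}$$

*The same statements hold with $\psi\circ R$ in place of $\psi$.*

*Proof.* By (9) it suffices to treat $\psi$. Let $(g_1,g_2)=\nabla\psi(u)$ and $m=g_2/g_1$. Then $u^+=u+\Delta(1,m)$ with $\Delta=-\eta g_1$.

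*Small heights.* Suppose $h\le h_0$. Let $\bar u=u-h\nu=(x_0,\Gamma(x_0))$, and put $m_0=\Gamma'(x_0)$ and $\rho=1+|x_0|$.

In passing from $\bar u$ to $u$, both $x$ and $x+\delta Zy$ change by at most $3\delta h$. By (7), the two coordinates of the gradient change by at most $C\delta h$ and $C\delta^2h$ respectively. The gradient at $\bar u$ has slope $m_0\le3\delta$, so

$$g_1|m-m_0|=|g_2-m_0g_1|\le C\delta^2h.\tag{12}$$

We claim that also

$$|m-m_0|\le C\delta^2h/\rho.\tag{13}$$

If $x_0\ge-1$, then $g_1\ge\frac13+(x_0-\frac1{10})_+\ge\rho/6$, and (12) gives the claim. If $x_0<-1$, then

$$\sqrt3\delta|y|\le3\sqrt3\delta^2|x_0|+\sqrt3/10\le|x_0|\le|x|.$$

Thus $u$ is in the left sector and $m=\Gamma'(x_0-\delta h)$. The upper bound in (5) now gives (13). The constants so far do not depend on $c_1$.

Define the concave function $G(s)=\Gamma(x_0+s)-\Gamma(x_0)-ms$. Since $V(\bar u+\Delta(1,m))=-G(\Delta)$, property (9) gives

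$$h(u^+)=h+h\big(\bar u+\Delta(1,m)\big)\ge h-G(\Delta)_+.$$

We bound $G(\Delta)$ in two ways. First, concavity and (12) give

$$G(\Delta)\le|m-m_0||\Delta|\le C|\eta|\delta^2h.$$

Second, by (5), $G$ is $b$-strongly concave on $[-\rho,\rho]$ with $b=c\delta/\rho^2$. By (13), $|G'(0)|\le Cc_1\delta/\rho$. We choose $c_1$ so that this is at most $b\rho$. The global maximum of $G$ then lies in $[-\rho,\rho]$, and

$$G(\Delta)\le\frac{G'(0)^2}{2b}\le C\delta^3h^2.$$

This proves (11). From now on we take $\delta$ small enough that $C_1\delta^2\le1/64$ and $h_0\ge1$. In particular, (11) implies $h(u^+)\ge h/4$.

*Large heights.* Suppose $h>h_0$, so that $V(u)\ge1$. By (9), it suffices to show that $V\ge V(u)/2$ on the whole line through $u$ with slope $m$. On this line $V$ is convex, and it is minimal at abscissa $x_1$ whenever $\Gamma'(x_1)=m$.

If $u$ is in the left sector, we may take $x_1=x$, and the minimum is $V(u)$.

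If $u$ is in the right sector, then $y>\Gamma(x)$ and $\delta y\le x$. By (4) and (8), $\Gamma'(x)<m\le\delta$, so $x_1\in[0,x)$. The same two equations give $m(x_1-x)=\delta^2(\Gamma(x_1)-y)$. The minimum is therefore

$$y+m(x_1-x)-\Gamma(x_1)=(1-\delta^2)(y-\Gamma(x_1))\ge(1-\delta^2)V(u).$$

In the remaining case $|x|<\sqrt3\delta|y|$. Then $|\Gamma(x)|\le6\delta^2|y|$, which forces $0<y\le2V(u)$. Put $z_0=-x/(\delta y)\in(-\sqrt3,\sqrt3)$. The slope of $\nabla Q(u)$ is

$$\delta\,\frac{\mathbb E[Z(Z-z_0)_+]}{\mathbb E(Z-z_0)_+}=\delta\,\frac{z_0+2\sqrt3}{3}\in[\delta/2,\sqrt3\delta].$$

By (7), $m$ is a weighted average of this slope and $\Gamma'(\min(x,0))$. Hence (6) provides an $x_1$ with $|x_1|\le\max(25,|x|)$. Along the line, $V$ changes at rate at most $3\delta$ per unit of abscissa. Its minimum is thus at least

$$V(u)-3\delta(25+2|x|)\ge V(u)-75\delta-C\delta^2V(u)\ge V(u)/2.\qquad\square$$

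**Theorem 1.** *There are absolute constants $\kappa_0,c>0$ with the following property. For all $n,d\ge2$ and $\sigma,L,\gamma>0$ with $\kappa\ge\kappa_0$, there is an admissible problem on which every schedule with real learning rates satisfies, for every $T\ge0$,*

$$\|w^{(T)}-w_*\|^2\ge\frac{c\,\kappa\,\sigma^2}{\gamma^2(T+\kappa)^2}.$$

*Proof.* Run (2) on $\psi$ and $\psi\circ R$ from $u^{(0)}=h_0\nu$, and let $h_t=h(u^{(t)})$. By Lemma 1, every $h_t$ is positive. If $h_t>h_0$, then $1/h_{t+1}\le4/h_0$. Otherwise (11) gives $h_{t+1}\ge h_t(1-C_1\delta^3h_t)$, so $1/h_{t+1}\le1/h_t+2C_1\delta^3$. By induction $1/h_T\le4/h_0+2C_1\delta^3T$, and (10) yields

$$\|u^{(T)}\|\ge\frac{c}{\delta^3(T+\delta^{-2})}.\tag{14}$$

It remains to rescale, which we do in a form that will be used again. Let $\phi_1,\dots,\phi_N$, with $N\le n$, be convex and $L_0$-smooth functions of at most $d$ variables. Suppose their average is $c_0\delta^2$-strongly convex with minimizer $0$, where $L_0\ge1\ge c_0$ are absolute constants. Suppose also that $\|\nabla\phi_j(0)\|\le2$ and that the starting point has norm at most $1/\delta$. To reach dimension $d$, we add coordinates that start at zero and carry the penalty $\frac{\delta^2}{2}\|\cdot\|^2$. Set

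$$\delta^2=\frac{2L_0}{c_0\kappa},\qquad \ell=\frac{\sigma}{2L}.$$

The condition $\kappa\ge\kappa_0$ makes $\delta$ small enough. Split $\{1,\dots,n\}$ into $N$ groups of sizes $n_j\ge n/(2N)$. For $i$ in group $j$, let

$$\psi_i(w)=\frac{n}{Nn_j}\cdot\frac{L\ell^2}{2L_0}\,\phi_j(w/\ell),\tag{15}$$

and multiply the starting point by $\ell$. Each $\psi_i$ is $L$-smooth, $P$ is $\gamma$-strongly convex, and (3) holds. The points $w^{(t)}/\ell$ follow rule (2) for the $\phi_j$, with each learning rate multiplied by a positive number.

Apply this with $\phi_1=\psi$ and $\phi_2=\psi\circ R$. Since $\ell^2/\delta^6\ge c\kappa\sigma^2/\gamma^2$ and $\delta^{-2}\le\kappa$, the theorem follows from (14). $\square$

For nonnegative learning rates there is a second obstruction. If the gradients at the optimum point in $N$ nearly orthogonal directions, then $N/2$ steps of rate $\eta$ cause a displacement of order at least $\eta\sqrt N$, in any order. We add a convex penalty that converts this displacement into height. The use of one-sided curvature to convert fluctuations into bias appears in the bounds for random reshuffling of Rajput et al. [2020] and Cha et al. [2023]. Here a potential built from order statistics takes the place of randomness.

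**Theorem 2.** *There are absolute constants $\kappa_0,c>0$ with the following property. For all $n,d\ge2$, all $\sigma,L,\gamma>0$ and all $T\ge\kappa\ge\kappa_0$, there is an admissible problem on which every schedule with nonnegative learning rates satisfies*

$$\|w^{(T)}-w_*\|^2\ge\frac{c\,\sigma^2}{\gamma^2}\min\left\{\frac1T,\ \frac{\kappa\min(n,d)}{T^2}\right\}.$$

*A single problem serves for all $T\ge\kappa\min(n,d)$.*

*Proof.* Let $M=\min(n,d,T/\kappa)$. The claimed bound is $c\kappa M\sigma^2/(\gamma^2T^2)$, which follows from Theorem 1 if $M\le8$. Otherwise let $N$ be the largest multiple of four with $N\le M-2$. Then $N\ge M/4$. Since the rescaling has $\delta^2\ge1/\kappa$, we also have $N\le\delta^2T$.

*The problem.* For $v\in\mathbb R^N$ and $s\in\mathbb R$, let $D(v,s)$ be half the squared distance from $(v,s)$ to the cone $\{\|v\|\le s\}$. This function is convex and $1$-smooth. Write $\nabla D(v,s)=(q,-p)$. This vector lies in the polar cone, and subtracting it from $(v,s)$ gives a point of the cone. Hence $\|q\|\le p$ and $\|v-q\|\le s+p$, so

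$$\|q\|\le p,\qquad\|v\|\le s+2p.\tag{16}$$

Let $z_j=e_j-\frac1N\mathbf 1$, where $e_j$ is the $j$-th coordinate vector. Let $\chi_j=\psi$ for odd $j$ and $\chi_j=\psi\circ R$ for even $j$. For $j=1,\dots,N$, define

$$\phi_j(u,v)=\chi_j(u)-z_j^\top v+\tfrac{\delta^2}{2}\|v\|^2+D(v,\delta\nu^\top u),$$

and start at $(h_0\nu,0)$. Since $\sum_jz_j=0$ and $\nabla D(0,0)=0$, the origin is the minimizer, and the requirements for the rescaling (15) hold. A step on $\phi_j$ with rate $\eta\ge0$ is

$$u^+=u-\eta\nabla\chi_j(u)+\delta\eta p\,\nu,\qquad v^+=v+\eta z_j-\eta(\delta^2v+q).\tag{17}$$

The last term in $u^+$ adds $\delta\eta p\ge0$ to the height. By Lemma 1, heights stay positive and shrink by at most a factor of four per step.

*The potential.* Let $v_{(1)}\le\dots\le v_{(N)}$ be the sorted coordinates of $v$, and put

$$S(v)=\sum_{k=1}^Nv_{(k)}-2\sum_{k=N/4+1}^{3N/4}v_{(k)}.$$

Adding a multiple of $\mathbf 1$ to $v$ does not change $S$. Sorting is nonexpansive and all coefficients in $S$ are $\pm1$, so $S$ is $\sqrt N$-Lipschitz.

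Suppose one coordinate is raised by $\eta$. The sorted coordinates then rise by nonnegative amounts with total $\eta$, and for $k<N$ the $k$-th does not pass the old value $v_{(k+1)}$. The second sum in $S$ therefore rises by at most $\eta$, and also by at most

$$v_{(3N/4+1)}-v_{(N/4+1)}\le4\|v\|/\sqrt N.$$

The last inequality holds because fewer than $N/4$ coordinates can exceed $2\|v\|/\sqrt N$ in absolute value. With (17), we obtain

$$S(v^+)\ge S(v)+\eta-2\min\Big(\eta,\frac{4\|v\|}{\sqrt N}\Big)-\eta\sqrt N\,\|\delta^2v+q\|.\tag{18}$$

Now set

$$c_2=\min\Big(c_1,\frac1{4608\,C_1^2}\Big),\qquad\theta=\frac{c_2\sqrt N}{\delta^3T},\qquad\lambda=2C_1\delta\theta.$$

From $N\le\delta^2T$ we get $\theta\le h_0$ and $\lambda\sqrt N\le1/26$. Define

$$U(v)=\lambda\max\{-1,\min\{S(v),1\}\},\qquad\Phi(u,v)=h(u)+\delta U(v).$$

*One step.* Consider a step from a point with $h(u)\le\theta$. By (11) and (17),

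$$h(u^+)\ge h(u)+\delta\Big[\eta p-\frac\lambda2\min(\eta,1)\Big].\tag{19}$$

By (10) and (16), $\|v\|\le\lambda+2p$, and so $\|\delta^2v+q\|\le\lambda+3p$. We claim that

$$\eta p+U(v^+)-U(v)\ge\frac\lambda2\min(\eta,1)-\frac{72\lambda^2}{\sqrt N}.\tag{20}$$

If $p\ge4\lambda$, then (18) gives $S(v^+)-S(v)\ge-\eta-4\sqrt N\eta p$. Hence

$$U(v^+)-U(v)\ge-\lambda\eta-4\lambda\sqrt N\eta p\ge-\eta p/2,$$

and the left side of (20) is at least $2\lambda\eta$.

If $p<4\lambda$, then $\|v\|\le9\lambda$ and $|S(v)|\le9\lambda\sqrt N\le1/2$. Now (18) gives

$$S(v^+)\ge S(v)+\eta-\frac{72\lambda}{\sqrt N}-13\lambda\sqrt N\eta\ge S(v)+\frac{\min(\eta,1)}2-\frac{72\lambda}{\sqrt N}.$$

Both $S(v)$ and $S(v)+\min(\eta,1)/2$ lie in $[-1,1]$. Since truncation is monotone and $1$-Lipschitz, (20) follows in this case too.

By (19) and (20), a step from height at most $\theta$ decreases $\Phi$ by at most

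$$\frac{72\delta\lambda^2}{\sqrt N}=\frac{288\,C_1^2c_2\,\theta}{T}\le\frac{\theta}{16T}.$$

*Summation.* Let $h_t=h(u^{(t)})$. If $h_T<\theta$, let $t$ be the last time before $T$ with $h_t\ge\theta$, which exists because $h_0\ge\theta$. Then $h_{t+1}\ge\theta/4$, and the preceding estimate applies to every step from time $t+1$ to time $T$. Since $|U|\le\lambda$ and $2\delta\lambda=4C_1\delta^2\theta\le\theta/16$,

$$h_T\ge\frac\theta4-2\delta\lambda-\frac\theta{16}\ge\frac\theta8.$$

In all cases, (10) gives $\|u^{(T)}\|\ge\theta/16$. After the rescaling (15),

$$\|w^{(T)}-w_*\|^2\ge\frac{c\,\ell^2N}{\delta^6T^2}\ge\frac{c\,\kappa M\sigma^2}{\gamma^2T^2}.$$

The problem depends on $T$ only through $M$, which proves the last assertion. $\square$

Multiplying either bound by $\gamma/2$ gives a lower bound on $P(w^{(T)})-P(w_*)$. For $d\ge n$ and $T\ge\kappa n$, Theorem 2 gives $\Omega(nL\sigma^2/(\gamma^2T^2))$. This is the rate that Cha et al. [2023] proved for random reshuffling with a constant learning rate, and it now holds for every order and all nonnegative rates. For $d\ge n$ and $\kappa\le T\le\kappa n$, no such schedule improves on the worst-case rate of independent sampling. Safran and Shamir [2021] found this threshold for shuffling with a constant rate.

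The bound of Cha et al. for arbitrary permutations is stronger than ours in two respects. It covers averaged iterates, and its examples satisfy $\|\nabla\psi_i-\nabla P\|\le\sigma$ everywhere.

The second difference is not the source of our extra factor. Suppose that the rates lie in $[0,1/L]$, that $4$ divides $n$, and that $d\ge n+2$ and $T\ge\kappa n$. In the last proof take $N=n$, $\chi_j(u)=\frac{\delta^2}2\|u\|^2$ and $h(u)=\nu^\top u/\|\nu\|^2$. The rescaled rates are at most one, and a step on $\chi_j$ multiplies $h$ by $1-\eta\delta^2$. Thus (10), (19) and the factor-four bound still hold, and the proof goes through. The components now differ only by linear terms, and $\|\nabla\psi_i-\nabla P\|\le\sigma$ everywhere.

## 4 Shuffling as an Optimal Schedule

Known schedules match our lower bounds in the regimes listed in the introduction. The arguments in this section adapt those of Gower et al. [2019] and Mishchenko et al. [2020], with the partial sum viewpoint of Lu et al. [2022]. We include them so that the comparison involves no logarithmic factors.

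Let $\xi_i=\nabla\psi_i(w_*)$, so that $\sum_i\xi_i=0$. Call a possibly random permutation $\pi$ *$B$-balanced* if $\mathbb E\|\sum_{i\le j}\xi_{\pi(i)}\|^2\le B\sigma^2$ for every $j$.

**Theorem 3.** *On every admissible problem, independent sampling with suitable nonnegative rates achieves $\mathbb E\|w^{(T)}-w_*\|^2\le8\sigma^2/(\gamma^2T)$. Independent sampling followed by passes in $B$-balanced orders achieves*

$$\mathbb E\|w^{(T)}-w_*\|^2\le\frac{C\sigma^2}{\gamma^2}\left(\frac{\kappa B}{T^2}+\frac{\kappa^2n^2}{T^3}\right).$$

*In both cases the rates are nonnegative and depend only on $n,L,\gamma$ and $T$.*

*Proof.* For a uniform index $i$, inequality (8) of Johnson and Zhang [2013] states that $\mathbb E\|\nabla\psi_i(w)-\xi_i\|^2\le2L[P(w)-P(w_*)]$. Hence $\mathbb E\|\nabla\psi_i(w)\|^2\le4L[P(w)-P(w_*)]+2\sigma^2$. By strong convexity, a step with $0\le\eta\le1/(2L)$ satisfies

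$$\mathbb E\|w^+-w_*\|^2\le(1-\gamma\eta)\|w-w_*\|^2+2\eta^2\sigma^2.$$

Take $\eta_{t+1}=2/(\gamma(t+4\kappa))$. Induction from (3) gives $\mathbb E\|w^{(t)}-w_*\|^2\le8\sigma^2/(\gamma^2(t+4\kappa))$, which proves the first claim.

Next consider one pass from $w$ with a fixed rate $0\le\eta\le1/(2nL)$. Relabel the functions in the order of their use, and write $w_0=w,w_1,\dots,w_n$ for the iterates. Let

$$F_i(w)=\psi_i(w)-\psi_i(w_*)-\xi_i^\top(w-w_*),\qquad b_i=\nabla F_i(w_{i-1}),\qquad A=\sum_i\|b_i\|^2.$$

Smoothness and convexity give

$$b_i^\top(w-w_{i-1})\ge F_i(w)-F_i(w_{i-1})-\frac L2\|w-w_{i-1}\|^2,$$

$$b_i^\top(w_{i-1}-w_*)\ge F_i(w_{i-1})+\frac{\|b_i\|^2}{2L}.$$

We also have $w_n=w-\eta\sum_ib_i$ and $\sum_iF_i(w)\ge\frac{n\gamma}2\|w-w_*\|^2$, as well as

$$\|w-w_{i-1}\|^2\le2\eta^2\Big\|\sum_{j<i}\xi_j\Big\|^2+2\eta^2nA.$$

Expanding $\|w_n-w_*\|^2$ and inserting these bounds yields

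$$\mathbb E\|w_n-w_*\|^2\le(1-\gamma\eta n)\,\mathbb E\|w-w_*\|^2+2L\eta^3nB\sigma^2-\frac\eta L\big[1-\eta nL-2(\eta nL)^2\big]\mathbb EA.$$

The bracket is nonnegative, so the last term may be dropped.

Now take $\lceil T/2\rceil$ independent steps, then as many complete passes as fit, and give any remaining steps rate zero. In pass $j=0,1,\dots$ use $\eta=4/(\gamma na_j)$, where $a_j=j+8\kappa$. The expected squared distance $r_j$ before pass $j$ satisfies

$$r_0\le\frac{16\sigma^2}{\gamma^2T},\qquad r_{j+1}\le\Big(1-\frac4{a_j}\Big)r_j+\frac{K}{a_j^3},\qquad K=\frac{128\kappa B\sigma^2}{\gamma^2n^2}.$$

Since $(a-3)(a+1)^2\le a^3$ for $a>0$, induction gives $r_j\le\max(K,64\kappa^2r_0)/a_j^2$. After the last pass $a_j\ge T/(2n)$, and the second claim follows. $\square$

A uniformly random permutation is $n$-balanced, because $\sum_i\xi_i=0$ makes the expected cross terms nonpositive. Using the first schedule for $T\le\kappa n$ and the second for larger $T$, we obtain

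$$\mathbb E\|w^{(T)}-w_*\|^2\le\frac{C\sigma^2}{\gamma^2}\min\left\{\frac1T,\ \frac{\kappa n}{T^2}\right\}.$$

This matches Theorem 2 for every $T\ge\kappa$ when $d\ge n$. In this regime, knowing the whole problem improves the worst case of a nonnegative schedule by at most a constant factor.

In lower dimension better orders exist, although they depend on the $\xi_i$. Any $n$ vectors in the Euclidean unit ball of $\mathbb R^d$ with sum zero can be ordered so that all partial sums have norm at most $d$ [Grinberg and Sevast'yanov, 1980]. They can also be ordered so that all partial sums have norm at most $C\sqrt{d+\ln n}$ [Banaszczyk, 2012]. For $T\ge\kappa n^2$, Theorem 3 therefore matches Theorem 1 when $d=2$, and matches Theorem 2 when $d\ge\ln n$.

## 5 Conclusion

SVRG reduces the extra storage needed for linear convergence from $n$ vectors to two. We have shown that the remaining vectors cannot be replaced by any choice of sample order and real learning rates, even for two functions in the plane. For nonnegative rates on admissible problems with $d\ge n\ge2$ and $T\ge\kappa\ge\kappa_0$, the best worst-case squared distance is of order $(\sigma^2/\gamma^2)\min\{1/T,\kappa n/T^2\}$. We leave open whether negative rates can remove the factor $\min(n,d)$. By Theorem 1, they cannot gain more than that factor over the rate in Theorem 2.
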